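\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Projection Dynamics for Analytic Variational Inequalities:\\
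Which Operators Need No Step Size Condition?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The system $\dot x=P_C(x-\rho^{-1}F(x))-x$ is known to approach the Karush--Kuhn--Tucker set of a solvable quadratic program for every $\rho>0$. We determine how far this freedom in the step size extends. Let $F$ be real analytic on an open convex subset of $\R^n$, $n\ge3$. We prove that all trajectories converge, on every polytope in the domain, for every constant shift of $F$ and for every $\rho$, if and only if $F$ is a gradient, or $F$ is monotone and does not act as a rigid rotation on any plane. Every other analytic operator has periodic trajectories, for suitable polytopes and shifts, whenever $\rho$ is small. After one slack variable is added, this happens for every $\rho$. We also treat a fixed $\rho$ and a symmetric matrix of order $n\ge3$ with a negative eigenvalue. Convergence on all polytopes survives small skew-symmetric perturbations exactly when all the other eigenvalues are positive, and the tolerated size of the perturbation is then of order $\sqrt\rho$ as $\rho\to0$.
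\end{abstract}

\section{Introduction}\label{Sect-1}

Let $\Omega\subset\R^n$ be a nonempty open convex set and let $F:\Omega\to\R^n$ be continuously differentiable. Given a polytope $C\subset\Omega$ and a vector $q\in\R^n$, we study the \textit{variational inequality}
\begin{equation}\label{VI}
x\in C,\qquad \ip{F(x)+q}{y-x}\ge0\quad\text{for all }y\in C,
\end{equation}
through the \textit{projection dynamical system}
\begin{equation}\label{DS}
\dot x(t)=P_C\Big(x(t)-\frac1\rho\big(F(x(t))+q\big)\Big)-x(t),\qquad x(0)=x^0\in C.
\end{equation}
Here $P_C$ is the metric projection onto $C$, and $1/\rho>0$ is the step size. The equilibria of~\eqref{DS} are the solutions of~\eqref{VI}. If $F(x)=Qx$ with $Q$ symmetric, they are the Karush--Kuhn--Tucker (KKT) points of the quadratic program $\min\{\frac12x^\top Qx+q^\top x\mid x\in C\}$.

System~\eqref{DS} was used by Antipin~\cite{Antipin} in convex minimization and by Friesz et al.~\cite{Friesz} as a model of traffic adjustment. It is also known as the projection neural network~\cite{XLW}. For a sufficiently small step size it converges when the operator is Lipschitz and strongly monotone~\cite{CPP} or strongly pseudomonotone~\cite{HSV}. Nonconvex objectives with the Kurdyka--\L ojasiewicz property were treated by Bo\c t and Csetnek~\cite{BC}, under a step size restriction, and by Niu~\cite{Niu} for a continuous version of the difference-of-convex algorithm. Sufficient conditions for related methods on nonmonotone problems can be found in~\cite{AGN,HZ}.

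Pappalardo, Thieu and Yen~\cite{PTY} pointed out that strong pseudomonotonicity excludes many affine operators, and proposed~\eqref{DS} for indefinite quadratic programs with $\rho$ above the largest eigenvalue of $Q$. Thieu~\cite{Thieu} then removed the condition on $\rho$: if the objective is bounded below on a polyhedron, the trajectories approach the KKT set for \textit{every} $\rho>0$. Thus the method needs no information about the spectrum or the feasible set. This result is our starting point. We ask which operators share this property.

Two mechanisms are known to work without a condition on $\rho$. If $F$ is a gradient, its potential decreases along~\eqref{DS}; see~\cite{Bolte,Thieu}. If $F$ is monotone, the regularized gap function of Fukushima~\cite{Fukushima} decreases; see~\cite{Xia,XLW}. The same two classes are central in evolutionary game theory~\cite{Sandholm}. The negative results that we know concern particular operators on particular sets. Examples are Shapley's cycle for fictitious play~\cite{Shapley} and, closest to our subject, the limit cycles of nearly symmetric neural networks found by Di Marco, Forti and Tesi~\cite{DFT}. They leave open whether there is a third class of operators that works on all feasible sets.

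We prove that, for analytic operators in dimension $n\ge3$, there is none.
\begin{itemize}
\item All trajectories of~\eqref{DS} converge, for all $C$, $q$ and $\rho$, if and only if $F$ is a gradient, or $F$ is monotone and has no rotation plane (Theorem~\ref{thm1}). The mere absence of periodic trajectories already forces this alternative. If a slack variable is allowed, their absence for a single value of $\rho$ forces it.
\item Suppose that only $q=0$ is used, $n\ge4$, and $F$ has no zero. Then the absence of periodic trajectories for all $C$ and $\rho$ forces $F$ to be pseudomonotone or locally a positive multiple of a gradient (Theorem~\ref{thm2}).
\item For affine operators and a fixed $\rho$, a third class does exist. It lies among the matrices whose symmetric part has one negative and $n-1$ positive eigenvalues. For such a matrix, a small skew-symmetric part of size $\eps$ is harmless if $\rho\ge c_2\eps^2$, and it creates periodic trajectories if $\rho\le c_1\eps^2$ (Theorem~\ref{thm3}).
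\end{itemize}

The main tool is a construction of feasible sets. A polytope inscribed in a very flat paraboloid adds an arbitrary positive semidefinite matrix $H$ both to the Jacobian of $F$ and to the metric $\rho I$. This reduces the search for periodic trajectories to a question on $2\times2$ matrices, close in spirit to the $H$-stability theory of Ostrowski and Schneider~\cite{OS}. The sufficiency part of Theorem~\ref{thm1} adapts known techniques, which are credited where they are used. To our knowledge, the necessity part and Theorems~\ref{thm2} and~\ref{thm3} are new.

Section~\ref{Sect-2} fixes the terminology and collects the basic estimates. The theorems are proved in Section~\ref{Sect-3}. The examples of Section~\ref{Sect-4} show that the hypotheses of Theorem~\ref{thm1} are needed, and Section~\ref{Sect-5} states what remains open.

\section{Preliminaries}\label{Sect-2}

A \textit{polytope} is the convex hull of a nonempty finite set; it may have empty interior. A \textit{plane} is a two-dimensional linear subspace. The Jacobian of $F$ is denoted by $F'$, the normal cone of $C$ by $N_C$, and the Euclidean and operator norms by $\|\cdot\|$. The operator $F$ is \textit{monotone} if $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in\Omega$. It is \textit{pseudomonotone} if $\ip{F(x)}{y-x}\ge0$ implies $\ip{F(y)}{y-x}\ge0$. A matrix $M$ is identified with the operator $x\mapsto Mx$ on $\R^n$. Since $\Omega$ is convex, $F$ is a gradient (resp., monotone) if and only if all its Jacobians are symmetric (resp., monotone).

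We always write $M=Q+K$, where $Q$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $K$ is skew-symmetric. The \textit{compression} of $M$ to a subspace $V$ is $M_V=P_VM|_V$. If $V$ is a plane, then in a suitable orthonormal basis of $V$
\begin{equation}\label{planeform}
M_V=\begin{pmatrix}s_1&-k\\ k&s_2\end{pmatrix},\qquad s_1\le s_2.
\end{equation}
The Courant--Fischer theorem gives $\lambda_2\le s_2\le\lambda_n$.

System~\eqref{DS} has a unique trajectory on $[0,+\infty)$, and it stays in $C$. Indeed, replacing $F$ by $F\circ P_C$ makes the right-hand side globally Lipschitz, and the variation of constants formula expresses $x(t)$ as an average of points of $C$. A nonconstant periodic trajectory will be called a \textit{cycle}.

\begin{definition}
Let $\rho>0$. The operator $F$ is \textit{$\rho$-convergent} if, for every polytope $C\subset\Omega$, every $q\in\R^n$ and every $x^0\in C$, the trajectory of~\eqref{DS} converges to a solution of~\eqref{VI}. It is \textit{$\rho$-acyclic} if none of these trajectories is a cycle.
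\end{definition}

\begin{definition}
A plane $V$ is a \textit{rotation plane} of $F$ if there are a point $a\in\Omega$ and a nonzero alternating bilinear form $\Lambda$ on $V$ such that
\begin{equation}\label{rot}
\ip{F(a+y)-F(a)}{y'}=\Lambda(y,y')\quad\text{for all $y'\in V$ and all sufficiently small $y\in V$}.
\end{equation}
\end{definition}

When $C$, $q$ and $\rho$ are fixed, we absorb $q$ into $F$ and put, for $x\in C$,
\[
p(x)=P_C\big(x-\rho^{-1}F(x)\big),\qquad d(x)=p(x)-x,\qquad \D(x)=-\ip{F(x)}{d(x)}.
\]
Thus~\eqref{DS} reads $\dot x=d(x)$. The argument $x$ will often be omitted.

\begin{lemma}\label{lem:basic}
If $x\in C$ and $x-w\in C$, then
\begin{equation}\label{basic}
\D\ge\ip{F(x)}{w}+\rho\ip{d}{w}+\rho\|d\|^2.
\end{equation}
In particular, $\D\ge\rho\|d\|^2$. If also $\ip{F(x)}{w}\ge\mu\|w\|^2$ with $\mu>0$, and $\theta=\min\{1,\mu/\rho\}$, then
\begin{equation}\label{basic2}
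\D\ge\frac{\theta\mu}2\|w\|^2+\frac\rho2\|d\|^2\ge\min\{\mu,\sqrt{\mu\rho}\}\,\|w\|\,\|d\|.
\end{equation}
\end{lemma}

\begin{proof}
The projection satisfies $\ip{F(x)+\rho d}{y-p}\ge0$ for all $y\in C$. The choice $y=x-w$ gives~\eqref{basic}. To get~\eqref{basic2}, apply~\eqref{basic} to $\theta w$, and use $2\theta\ip dw\ge-\|d\|^2-\theta^2\|w\|^2$ and $\rho\theta\le\mu$.
\end{proof}

Along a trajectory, $\D$ is a nonnegative Lipschitz function of $t$. Hence
\begin{equation}\label{barbalat}
\int_0^{+\infty}\D\,dt<+\infty\quad\Longrightarrow\quad \D\to0\ \text{ and }\ d\to0\ \text{ as }t\to+\infty.
\end{equation}

The \textit{regularized gap function} is
\[
G(x)=\max_{y\in C}\Big\{\ip{F(x)}{x-y}-\frac\rho2\|x-y\|^2\Big\}.
\]
On $C$ we have $G=\D-\frac\rho2\|d\|^2$, so $0\le G\le\D$. The two Lyapunov functions in the next lemma are known; see~\cite{Fukushima,Xia,XLW}.

\begin{lemma}\label{lem:gap}
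Along any trajectory of~\eqref{DS}, and for any $x^*\in C$,
\begin{align}
\frac{d}{dt}G(x)&=-\big(\D-\rho\|d\|^2\big)-\ip{F'(x)d}{d},\label{gap1}\\
\frac{d}{dt}\Big[G(x)+\frac\rho2\|x-x^*\|^2\Big]&\le-\ip{F(x)}{x-x^*}-\ip{F'(x)d}{d}.\label{gap2}
\end{align}
\end{lemma}

\begin{proof}
By~\cite{Fukushima}, $G$ is continuously differentiable and $\nabla G(x)=F(x)-F'(x)^\top d+\rho d$. This gives~\eqref{gap1}. Combining~\eqref{gap1} with~\eqref{basic} for $w=x-x^*$ gives~\eqref{gap2}.
\end{proof}

We also use two published results. The first is the nonsmooth \L ojasiewicz inequality, made uniform on a compact level set by a finite covering.

\begin{lemma}\label{lem:loj} {\rm (See~\cite[Theorem~3.1]{BDL})}
Let $f$ be real analytic near a polytope $C$ and let $f_*\in f(C)$. There exist $\vartheta\in[\frac12,1)$ and $c,\delta>0$ such that
$|f(y)-f_*|^\vartheta\le c\,\dist\big(0,\nabla f(y)+N_C(y)\big)$
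for all $y\in C$ with $|f(y)-f_*|<\delta$.
\end{lemma}

\begin{lemma}\label{lem:eb} {\rm (See~\cite{LT,Robinson})}
Let $F$ be affine, with a matrix that need not be symmetric, and let $C$ be a polytope. The solution set $C_*$ of~\eqref{VI} is a nonempty finite union of polytopes. For each $\rho>0$ there exist $\ell,\delta>0$ such that $\dist(x,C_*)\le\ell\|d(x)\|$ whenever $x\in C$ and $\|d(x)\|<\delta$.
\end{lemma}

\section{Main Results}\label{Sect-3}

We begin with the classification. Adding a slack variable to~\eqref{VI} amounts to replacing $F$ by
\[
\widehat F:\Omega\times\R\to\R^{n+1},\qquad\widehat F(x,z)=(F(x),0).
\]

\begin{theorem}\label{thm1}
Let $n\ge3$ and let $F$ be real analytic on $\Omega$. The following are equivalent.
\begin{itemize}
\item[{\rm (a)}] $F$ is $\rho$-convergent for every $\rho>0$.
\item[{\rm (b)}] $F$ is $\rho$-acyclic for a sequence of values of $\rho$ tending to $0$.
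\item[{\rm (c)}] $\widehat F$ is $\rho$-acyclic for at least one $\rho>0$.
\item[{\rm (d)}] $F$ is a gradient, or $F$ is monotone and has no rotation plane.
\end{itemize}
If {\rm (d)} fails, then cycles violating {\rm (b)} and {\rm (c)} exist on polytopes of dimension at most three.
\end{theorem}

The proof rests on five lemmas. The first two show that (d) is sufficient. For gradients we use the \L ojasiewicz argument as in~\cite{BC}, with the potential itself as the Lyapunov function as in~\cite{Thieu}.

\begin{lemma}\label{lem:grad}
A real analytic gradient is $\rho$-convergent for every $\rho>0$.
\end{lemma}

\begin{proof}
Absorb $q$ into $F=\nabla f$, and let $L$ be a Lipschitz constant of $F$ on $C$. Since $\frac d{dt}f(x)=-\D$, the value $f(x(t))$ decreases to some $f_*\in f(C)$. By~\eqref{barbalat}, $\D\to0$ and $d\to0$, so $f(p)\to f_*$. Put $E(t)=f(x(t))-f_*$. If $E$ vanishes at some time, the trajectory is constant from then on. So assume that $E>0$.

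The vector $F(p)-F(x)-\rho d$ belongs to $\nabla f(p)+N_C(p)$ and has norm at most $(L+\rho)\|d\|$. Also, $f(x)-f(p)\le\D+\frac L2\|d\|^2$. Lemma~\ref{lem:loj} and the inequality $\rho\|d\|^2\le\D$ therefore give, for large $t$,
\[
E\le c'\big(\D+\D^{1/(2\vartheta)}\big)\le 2c'\,\D^{1/(2\vartheta)}
\]
with a constant $c'$. Consequently, for some $c''>0$,
\[
-\frac d{dt}E^{1-\vartheta}=(1-\vartheta)\frac{\D}{E^\vartheta}\ge c''\sqrt\D\ge c''\sqrt\rho\,\|\dot x\|.
\]
The trajectory has finite length, and $d$ vanishes at its limit.
\end{proof}

The next proof uses the idea of Dafermos and Slemrod~\cite{DS} that a contraction semigroup acts isometrically on its limit sets. System~\eqref{DS} need not be a contraction, but we show that it is one on each limit set.

\begin{lemma}\label{lem:mono}
Let $F$ be continuously differentiable and let $\rho>0$. If $F$ has a rotation plane, then~\eqref{DS} has a cycle for some square $C$ and some $q$. If $F$ is monotone and has no rotation plane, then $F$ is $\rho$-convergent.
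\end{lemma}

\begin{proof}
Suppose that~\eqref{rot} holds. Take $q=-F(a)$ and a small square $C\subset a+V$ centered at $a$. Near $a$, the system for $y=x-a$ is $\dot y=-\rho^{-1}Ry$ with a nonzero skew-symmetric map $R:V\to V$. Its small nonzero trajectories are circles.

Now let $F$ be monotone without a rotation plane, with $q$ absorbed. Let $\omega$ be the $\omega$-limit set of a trajectory. It suffices to find a solution $x^*\in\omega$. Indeed, in that case $\ip{F(x)}{x-x^*}\ge0$ on $C$, so $G(x)+\frac\rho2\|x-x^*\|^2$ is nonincreasing by~\eqref{gap2}. It tends to $0$ along a sequence of times, and hence $x(t)\to x^*$.

By~\eqref{gap1}, $G$ is nonincreasing, so it is constant on the compact invariant set $\omega$. Both terms on the right of~\eqref{gap1} are nonpositive, so $\D=\rho\|d\|^2$ on $\omega$. Then~\eqref{basic} yields $\ip{F(x)+\rho d(x)}{x-y}\le0$ for $x,y\in\omega$. Exchanging $x$ and $y$ and adding, we get
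\begin{equation}\label{contr}
\rho\ip{d(x)-d(y)}{x-y}\le-\ip{F(x)-F(y)}{x-y}\le0\qquad(x,y\in\omega).
\end{equation}
Thus the time-$t$ maps of the flow are nonexpansive maps of $\omega$ onto itself. A nonexpansive surjection of a compact metric space is an isometry~\cite[Section~1.6]{BBI}. So the left side of~\eqref{contr} vanishes, and
\begin{equation}\label{flat}
\ip{F(x)-F(y)}{x-y}=0\qquad(x,y\in\omega).
\end{equation}

Let $z=\sum\alpha_ix_i$ be a convex combination of points of $\omega$, and put $\bar F=\sum\alpha_iF(x_i)$. For every $y\in\Omega$,
\[
0\le\sum_i\alpha_i\ip{F(y)-F(x_i)}{y-x_i}
=\ip{F(y)-\bar F}{y-z}+\frac12\sum_{i,j}\alpha_i\alpha_j\ip{F(x_i)-F(x_j)}{x_i-x_j}.
\]
The last sum is zero by~\eqref{flat}. Taking $y=z\pm th$ and letting $t\downarrow0$ gives $F(z)=\bar F$. Hence $F$ is affine on $\conv\omega$. Let $R:Y\to\R^n$ be its linear part, where $Y=\spn(\omega-\omega)$.

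The quadratic form $\ip{Ry}{y}$ is nonnegative on $Y$ and vanishes on a spanning set, so it vanishes identically. The bilinear form $\ip{Ry}{y'}$ is therefore alternating on $Y$. If it were nonzero on some plane in $Y$, that plane would be a rotation plane at any relative interior point of $\conv\omega$. So it is zero, and $P_YF$ equals a constant vector $v$ on $\omega$.

Along trajectories in $\omega$ we have $d\in Y$, and so $\frac d{dt}\ip vx=-\D$. At a minimizer $x^*$ of $\ip v\cdot$ on $\omega$ this forces $\D=0$. Thus $x^*$ is a solution.
\end{proof}

We turn to necessity. Call a plane $V$ \textit{$\rho$-focal} for a matrix $M$ if there is a symmetric positive semidefinite map $H:V\to V$ such that
\begin{equation}\label{focal}
A=-(\rho I+H)^{-1}(M_V+H)
\end{equation}
has nonreal eigenvalues with positive real part. Equivalently, $\tr A>0$ and $(\tr A)^2<4\det A$. The following lemma realizes $A$ by a choice of the feasible set.

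\begin{lemma}\label{lem:cycle}
Let $F$ be continuously differentiable, $a\in\Omega$ and $F(a)\neq0$. Suppose that a plane $V$ orthogonal to $F(a)$ is $\rho$-focal for $M=F'(a)$. Then every neighborhood of $a$ contains a polytope of dimension at most three on which~\eqref{DS}, with $q=0$, has a cycle.
\end{lemma}

\begin{proof}
Take $H$ and $A$ as in~\eqref{focal}, and set
\[
W=\rho I+H,\qquad B=I+A=W^{-1}(\rho I-M_V),\qquad g(y)=\tfrac12\ip{Hy}{y},\qquad\nu=\frac{F(a)}{\|F(a)\|^2}.
\]
Let $\|y\|_W^2=\ip{Wy}{y}$ and $E=\{y\in V\mid\|y\|_W\le1\}$. Choose a finite $\eps$-net $E_\eps\subset E$ and define
\[
C_\eps=\conv\{a+\eps v+\eps^2g(v)\nu\mid v\in E_\eps\}.
\]
As $g$ is convex, each point of $C_\eps$ has a unique representation $a+\eps y+\eps^2z\nu$, with $y\in E$ and $g(y)\le z\le\frac12$. Below, all error terms refer to $\eps\to0$ and are uniform on $C_\eps$.

Fix $x\in C_\eps$ with coordinates $(y,z)$. Then $F(x)=F(a)+\eps My+o(\eps)$. The point $p(x)$ minimizes $\ip{F(x)}{u-a}+\frac\rho2\|u-x\|^2$ over $u\in C_\eps$. Let $u$ have coordinates $(y',z')$. Since $F(a)\perp V$ and $\ip{F(a)}\nu=1$, this objective divided by $\eps^2$ equals
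\[
z'+\ip{My}{y'}+\frac\rho2\|y'-y\|^2+o(1)
=\big(z'-g(y')\big)+\frac12\|y'-By\|_W^2+c(y)+o(1),
\]
where $c(y)$ does not depend on $u$.

The point of $E$ nearest to $By$ in the norm $\|\cdot\|_W$ is
\[
y^*=\theta(y)By,\qquad\theta(y)=\frac1{\max\{1,\|By\|_W\}}.
\]
Let $(y',z')$ now be the coordinates of $p(x)$. Compare $p(x)$ with the generating point of $C_\eps$ that corresponds to a point of $E_\eps$ within distance $\eps$ of $y^*$. As $z'\ge g(y')$, we obtain the second inequality in
\[
\|y'-y^*\|_W^2\le\|y'-By\|_W^2-\|y^*-By\|_W^2\le o(1).
\]
The first one holds because $y^*$ is the projection of $By$ onto the convex set $E$. Hence every trajectory in $C_\eps$ satisfies
\begin{equation}\label{limitfield}
\dot y=\theta(y)By-y+o(1).
\end{equation}

The eigenvalues of $B$ are $\alpha\pm i\beta$, with $\alpha>1$ and $\beta>0$. Choose a real linear isomorphism $\zeta:V\to\mathbb C$ such that $\zeta(By)=(\alpha+i\beta)\zeta(y)$. Fix $r>0$ so small that the set $\{|\zeta|\le r\}$ lies in the interior of $E$ and $\theta=1$ on it. On the compact set $T=\{x\in C_\eps\mid|\zeta(y)|\ge r\}$, equation~\eqref{limitfield} becomes
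\[
\dot\zeta/\zeta=\theta(y)(\alpha+i\beta)-1+o(1).
\]
Fix a small $\eps$. The real part is positive where $|\zeta|=r$, so $T$ is forward invariant. The imaginary part has a positive lower bound on $T$, because $\min_E\theta>0$. So the argument of $\zeta$ increases by $2\pi$ in a finite time, which depends continuously on the initial point.

This defines a continuous return map of the set $\Sigma=\{x\in C_\eps\mid\zeta(y)\in[r,+\infty)\}$ into itself. This set is compact and convex, and it is nonempty for small $\eps$. By Brouwer's theorem the return map has a fixed point, which lies on a cycle.
\end{proof}

It remains to find focal planes. When $Q$ has only one nonpositive eigenvalue, they lie close to planes tangent to the cone $\ip{Qu}u=0$.

\begin{lemma}\label{lem:null}
Let $n\ge3$, $\lambda_1<0<\lambda_2$ and $K\ne0$. There exist $\sigma_0,k_0>0$ such that for every $\sigma\in(0,\sigma_0]$ some plane has $s_1=-\sigma$ and $|k|\ge k_0$ in~\eqref{planeform}.
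\end{lemma}

\begin{proof}
Call $u\neq0$ null if $\ip{Qu}u=0$. Suppose that $Ku\in\spn\{u,Qu\}$ for every null $u$. Both $Ku$ and $Qu$ are orthogonal to $u$, so $Ku$ is a multiple of $Qu$. Thus every null vector is an eigenvector of $Q^{-1}K$. In suitable linear coordinates the null vectors include the sphere $\{1\}\times S^{n-2}$. As $n\ge3$, this sphere is not covered by finitely many proper subspaces. So $Q^{-1}K$ is a multiple of the identity. Then $K$ is symmetric, which contradicts $K\neq0$.

Hence there are a null unit vector $u$ and a unit vector $v$ orthogonal to $u$ and $Qu$ with $\ip{Ku}v\ne0$. Consider the planes $V_t=\spn\{u-tQu,v\}$. For $t=0$ we have $Q_{V_0}u=0$ and $s_2\ge\lambda_2>0$, so $s_1=0$; also $k\ne0$. For small $t>0$ we have $s_1<0$, because
\[
\ip{Q(u-tQu)}{u-tQu}=-2t\|Qu\|^2+O(t^2).
\]
Since $s_1$ and $|k|$ are continuous in $t$, the intermediate value theorem finishes the proof.
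\end{proof}

\begin{lemma}\label{lem:focal}
Let $n\ge3$, $\lambda_1<0$ and $K\ne0$.
\begin{itemize}
\item[{\rm (a)}] If $\lambda_2\le0$, then $M$ has a $\rho$-focal plane for every $\rho>0$.
\item[{\rm (b)}] Any plane with $s_1=-2\rho$, $s_2\ge2\rho$ and $k^2\ge4\rho s_2$ is $\rho$-focal.
\item[{\rm (c)}] If $\lambda_2>0$, there exist $\rho_0,c_1>0$ such that $Q+\eps K$ has a $\rho$-focal plane whenever $0<\rho\le\min\{\rho_0,c_1\eps^2\}$.
\end{itemize}
\end{lemma}

\begin{proof}
In the basis of~\eqref{planeform}, take $H=\diag(h_1,h_2)$ with $h_1,h_2\ge0$. Then
\[
\tr A=-\frac{s_1+h_1}{\rho+h_1}-\frac{s_2+h_2}{\rho+h_2},\qquad
\det A=\frac{(s_1+h_1)(s_2+h_2)+k^2}{(\rho+h_1)(\rho+h_2)}.
\]

(a) Suppose first that $\lambda_2<0$. The pairs $(u,v)$ that span a plane on which $Q$ is negative definite form a nonempty open set. The nonzero polynomial $\ip{Ku}v$ cannot vanish on all of it. So some plane has $s_2<0$ and $k\ne0$. Take $h_1=-s_1-\delta$ and $h_2=-s_2$. As $\delta\downarrow0$, the trace is positive and tends to $0$, while the determinant has a positive limit. The plane is therefore $\rho$-focal.

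Suppose next that $\lambda_2=0$. Choose unit vectors $z\in\ker Q$ and $u$ such that $\ip{Qu}u<0$ and $Ku\neq0$. Consider the planes spanned by $u$ and $z+tKu$, as $t\downarrow0$. These bases tend to the linearly independent pair $u,z$. The matrix of the quadratic form of $Q$ in such a basis has determinant $O(t^2)$, and $s_1\le\ip{Qu}u<0$. Hence $s_2=O(t^2)$. Moreover,
\[
\ip{Ku}{z+tKu}=\ip{Ku}z+t\|Ku\|^2,
\]
so $|k|\ge ct$ for some $c>0$ and all small $t$. Take $h_1=-s_1-t^{3/2}$ and $h_2=0$. For small $t$ the trace is positive and of order $t^{3/2}$, while the determinant is at least a positive multiple of $t^2$. So these planes are $\rho$-focal.

(b) For $h_1=0$ and $h_2=s_2-2\rho$ the trace is zero, and the determinant has the sign of $k^2-4\rho(s_2-\rho)>0$. Since $s_2>\rho$, a slight increase of $h_2$ makes the trace positive.

(c) Take $\sigma_0,k_0$ from Lemma~\ref{lem:null}, and put $\rho_0=\frac12\min\{\sigma_0,\lambda_2\}$ and $c_1=k_0^2/(4\lambda_n)$. The plane given by that lemma for $\sigma=2\rho$ satisfies the conditions in (b) for the matrix $Q+\eps K$.
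\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Lemmas~\ref{lem:grad} and~\ref{lem:mono} show that (d) implies (a). Clearly, (a) implies (b).

Assume (b). Suppose that $F'(a)$ is neither symmetric nor monotone at some $a\in\Omega$. By Lemma~\ref{lem:focal}, it has a $\rho$-focal plane $V$ for every small $\rho$. Since $n\ge3$, we can choose $q$ so that $F(a)+q$ is nonzero and orthogonal to $V$. Lemma~\ref{lem:cycle}, applied to $F+q$, then contradicts (b). Hence
\begin{equation}\label{pointwise}
\text{for every $a\in\Omega$, the matrix $F'(a)$ is symmetric or monotone.}
\end{equation}
If $F$ is not a gradient, the analytic function $F'-F'^\top$ is nonzero on a dense subset of $\Omega$. By~\eqref{pointwise} and continuity, all Jacobians are monotone, so $F$ is monotone. It has no rotation plane, by Lemma~\ref{lem:mono}. This proves (d).

Assume (c), for a given $\rho$. The symmetric part of $\widehat F'=F'\oplus0$ always has the eigenvalue $0$. If it also has a negative eigenvalue, its second smallest eigenvalue is nonpositive. So Lemma~\ref{lem:focal}(a) and Lemma~\ref{lem:cycle} give~\eqref{pointwise} again. A rotation plane of $F$ is also one of $\widehat F$. Thus (d) follows as before.

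Finally, assume (d). If $F$ is a gradient or is monotone, then so is $\widehat F$. Suppose that $\widehat V$ is a rotation plane of $\widehat F$, and let $\pi(x,z)=x$. Then $\ip{F(a+\pi y)-F(a)}{\pi y'}=\Lambda(y,y')$ for some $a\in\Omega$, all $y'\in\widehat V$ and all small $y\in\widehat V$. A nonzero alternating form on a plane is nondegenerate. So $\pi$ is injective on $\widehat V$, and $\pi\widehat V$ is a rotation plane of $F$. Hence $\widehat F$ satisfies (d), and Lemmas~\ref{lem:grad} and~\ref{lem:mono} give (c).

All polytopes used to produce cycles have dimension at most three.
\end{proof}

For affine operators the classification takes a simple form.

\begin{corollary}\label{cor1}
Let $n\ge3$. The matrix $M=Q+K$ is $\rho$-convergent for every $\rho>0$ if and only if
\begin{equation}\label{matrixcond}
K=0,\qquad\text{or}\qquad\lambda_1\ge0\ \text{ and }\ \ip{Ku}v=0\ \text{ for all }u,v\in\ker Q.
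\end{equation}
Unless $\lambda_1<0<\lambda_2$, this condition is also equivalent to $\rho$-convergence for any one fixed $\rho>0$.
\end{corollary}

\begin{proof}
If $\lambda_1\ge0$, the rotation planes are exactly the planes $V\subset\ker Q$ with $K_V\ne0$. So the first assertion follows from Theorem~\ref{thm1}. For the second, suppose that~\eqref{matrixcond} fails. If $\lambda_1\ge0$, Lemma~\ref{lem:mono} gives a cycle for each $\rho$. If $\lambda_1<0$ and $\lambda_2\le0$, Lemmas~\ref{lem:focal}(a) and~\ref{lem:cycle} do so, with a suitable $q$.
\end{proof}

Lemma~\ref{lem:cycle} does not use the shift $q$. It therefore also restricts a single unshifted operator, and pseudomonotonicity then appears as one branch of a necessary condition.

\begin{theorem}\label{thm2}
Let $n\ge4$, and let $F$ be real analytic and without zeros on $\Omega$. Suppose that~\eqref{DS} with $q=0$ has no cycle, for any polytope $C\subset\Omega$ and any $\rho>0$. Then $F$ is pseudomonotone on $\Omega$, or every point of $\Omega$ has a neighborhood on which $F=\mu\nabla f$ for some smooth functions $f$ and $\mu>0$.
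\end{theorem}

\begin{proof}
Let $M(a)$ be the compression of $F'(a)$ to the hyperplane $F(a)^\perp$, which has dimension at least three. By Lemmas~\ref{lem:focal} and~\ref{lem:cycle}, $M(a)$ is symmetric or monotone for every $a$. Put $\varpi=\sum F_i\,dx_i$. The map $M(a)$ is symmetric exactly when $\varpi\wedge d\varpi$ vanishes at $a$. If this form vanishes identically, the Frobenius theorem gives the second alternative.

Otherwise, by analyticity, $M(a)$ is monotone on a dense set, and hence everywhere. This implies pseudomonotonicity by a criterion of Crouzeix and Ferland~\cite{CF}, whose proof in this case is short. For $x,y\in\Omega$, put $h=y-x$ and $\varphi(t)=\ip{F(x+th)}h$. At the point $x+th$, the vector $h-\varphi(t)F/\|F\|^2$ is orthogonal to $F$. Therefore
\[
\varphi'(t)=\ip{F'(x+th)h}h\ge-c|\varphi(t)|\qquad(0\le t\le1)
\]
with a constant $c$. By Gronwall's inequality, $\varphi(0)\ge0$ implies $\varphi(1)\ge0$.
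\end{proof}

We now return to nonconvex quadratic programs and ask what happens when their matrix loses its symmetry. The answer depends on the second smallest eigenvalue.

\begin{theorem}\label{thm3}
Let $n\ge3$ and $M=Q+K$, where $\lambda_1<0$ and $K\ne0$.
\begin{itemize}
\item[{\rm (a)}] If $\lambda_2\le0$, then $M$ is not $\rho$-acyclic for any $\rho>0$. If in addition $\lambda_2<0$ or $\rank M\ge3$, then for every $q$ there is a polygon $C$ with the following property. Problem~\eqref{VI} has exactly one solution, and for every $\rho>0$ and every other initial point in $C$, the $\omega$-limit set of the trajectory is a cycle.
\item[{\rm (b)}] If $\lambda_2>0$ and
\begin{equation}\label{smallK}
\|K\|<\frac{\lambda_2}{2\lambda_2-\lambda_1}\min\big\{\lambda_2,\sqrt{\lambda_2\rho}\big\},
\end{equation}
then $M$ is $\rho$-convergent, and each trajectory converges exponentially.
\item[{\rm (c)}] If $\lambda_2>0$, there exist $c_1,c_2,\eps_0>0$, depending on $Q$ and $K$, such that for $0<\eps\le\eps_0$ the matrix $Q+\eps K$ is $\rho$-convergent when $\rho\ge c_2\eps^2$ and is not $\rho$-acyclic when $\rho\le c_1\eps^2$.
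\end{itemize}
\end{theorem}

\begin{proof}
(a) The first assertion follows from Lemmas~\ref{lem:focal}(a) and~\ref{lem:cycle}. For the second, we find a plane $V$ such that
\begin{equation}\label{source}
k\neq0,\qquad\tr M_V<0,\qquad\det M_V>0.
\end{equation}
If $\lambda_2<0$, take the plane with $s_2<0$ and $k\ne0$ from the proof of Lemma~\ref{lem:focal}(a).

Let $\lambda_2=0$ and $\rank M\ge3$. If $Kz\ne0$ for some $z\in\ker Q$, choose $u$ with $\ip{Qu}u<0$ and $\ip{Kz}u\ne0$. Then $\spn\{u,z\}$ has $s_1<0=s_2$ and $k\ne0$, so it satisfies~\eqref{source}. Otherwise $M=M_Y\oplus0$, where $Y=(\ker Q)^\perp$ has dimension at least three. Lemma~\ref{lem:null}, applied to $M_Y$ with a small $\sigma$, gives a plane in $Y$ with $s_1<0$ and $s_1s_2+k^2>0$. Let $u_1,u_2$ be its basis from~\eqref{planeform}. Replace $u_2$ by $\delta u_2+\sqrt{1-\delta^2}\,z$, where $z\in\ker Q$ is a unit vector. This changes $(s_1,s_2,k)$ to $(s_1,\delta^2s_2,\delta k)$, and~\eqref{source} holds for small $\delta>0$.

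Since $M_V$ is invertible, there is $\bar x\in V$ with $P_V(M\bar x+q)=0$. For a polygon $C=\bar x+C_0\subset V$, the system for $y=x-\bar x$ is
\[
\dot y=P_{C_0}(y-\rho^{-1}M_Vy)-y.
\]
Let $N=\diag(|s_1|+\tau,|s_2|+\tau)$. As $\tau\downarrow0$, the trace and the determinant of $N^{-1}M_V$ tend to $-2$ and a number greater than $1$ if $s_2<0$; to $-1$ and $+\infty$ if $s_2=0$; and to $0$ and a positive number if $s_2>0$. So we can fix $\tau>0$ such that $N^{-1}M_V$ has no real eigenvalue.

Measure angles in the scalar product $\ip{N\cdot}{\cdot}$. For $y\ne0$, the angle between $y$ and $-N^{-1}M_Vy$ is at least some $\alpha_0>0$. Let $C_0$ be a regular $m$-gon for this scalar product, centered at $0$, with $\pi/m<\alpha_0$. A point $y\ne0$ is an equilibrium only if $-N^{-1}M_Vy$ is an outer normal to $C_0$ at $y$. Every such normal makes an angle of at most $\pi/m$ with $y$. So $0$ is the only equilibrium.

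Near $0$ the system is $\dot y=-\rho^{-1}M_Vy$, and by~\eqref{source} both of its eigenvalues have positive real part. Hence no other trajectory accumulates at $0$. The Poincar\'e--Bendixson theorem~\cite[Chapter~VII]{Hartman} gives the conclusion.

\smallskip
(b) Fix $C$ and $q$, and put $F(x)=Mx+q$ and $f(x)=\frac12\ip{Qx}x+\ip qx$. We shall correct $f$ to a Lyapunov function, using a curve that contains all solutions.

Let $e$ be a unit eigenvector of $Q$ for $\lambda_1$, and let $\beta=\lambda_2-\lambda_1$. The matrix $M+\beta ee^\top$ is strongly monotone with modulus $\lambda_2$. So for each $s\in\R$ there is a unique $\gamma(s)\in C$ such that
\begin{equation}\label{gamma}
\big\langle F(\gamma(s))+\beta\big(\ip e{\gamma(s)}-s\big)e,\;y-\gamma(s)\big\rangle\ge0\quad\text{for all }y\in C.
\end{equation}
Adding these inequalities for two values of $s$ shows that $\gamma$ is Lipschitz with constant $\beta/\lambda_2$.

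For $x\in C$, put $s=\ip ex$ and $w=x-\gamma(s)$. Taking $y=x$ in~\eqref{gamma} gives $\ip{F(\gamma(s))}w\ge\beta\ip ew^2$. Hence
\begin{equation}\label{coerc}
\ip{F(x)}w\ge\ip{Qw}w+\beta\ip ew^2\ge\lambda_2\|w\|^2.
\end{equation}
In particular, $w=0$ at every solution. Define the Lipschitz function
\[
U(x)=f(x)+\ip{K\gamma(s)}x-\int_0^s\ip{K\gamma'(\sigma)}{\gamma(\sigma)}\,d\sigma\qquad(x\in C,\ s=\ip ex).
\]
Let $\bar x\in C$ have the corresponding quantities $\bar s$ and $\bar w$. Put $\Delta=x-\bar x$ and $\Gamma=\gamma(s)-\gamma(\bar s)$. Up to errors $O(\|\Delta\|^2)$, uniform on $C$, the increments of the three terms of $U$ are
\[
\ip{Q\bar x+q}\Delta,\qquad\ip{K\gamma(\bar s)}\Delta+\ip{K\Gamma}{\bar x},\qquad-\ip{K\Gamma}{\gamma(\bar s)}.
\]
Adding them and using the skew-symmetry of $K$, we obtain
\begin{equation}\label{expansion}
U(x)-U(\bar x)=\ip{F(\bar x)}\Delta-\ip{K\bar w}{\Delta+\Gamma}+O(\|\Delta\|^2).
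\end{equation}
Now $\|\Gamma\|\le(\beta/\lambda_2)\|\Delta\|$. So along a trajectory, for almost every $t$,
\begin{equation}\label{descent}
\frac d{dt}U(x)\le-\D+\frac{2\lambda_2-\lambda_1}{\lambda_2}\|K\|\,\|w\|\,\|d\|\le-\delta\D
\end{equation}
with a constant $\delta>0$. The last step uses~\eqref{coerc}, \eqref{basic2} and~\eqref{smallK}. Thus $U(x(t))$ decreases to a limit $U_\infty$, and $d\to0$ by~\eqref{barbalat}.

If $\bar x$ is a solution, then~\eqref{expansion} gives $U(x)-U(\bar x)\ge-O(\|\Delta\|^2)$. When $x$ is also a solution, we may exchange the two points and get $|U(x)-U(\bar x)|=O(\|\Delta\|^2)$. So $U$ is constant on every convex subset of $C_*$. By Lemma~\ref{lem:eb}, it takes finitely many values on $C_*$.

Let $\bar x$ be a solution nearest to $x=x(t)$. For large $t$ we have $\|\Delta\|\le\ell\|d\|\to0$, and consequently $U(\bar x)=U_\infty$. Then~\eqref{expansion}, and~\eqref{basic} applied to the vector $\Delta$, give
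\[
U(x)-U_\infty=\ip{F(x)}\Delta+O(\|\Delta\|^2)\le\D+O(\|d\|^2)\le c\,\D
\]
with a constant $c$. By~\eqref{descent}, $U(x(t))-U_\infty$ decays exponentially. Finally,
\[
\int_t^{t+1}\|\dot x\|\,d\tau\le\Big(\frac{U(x(t))-U_\infty}{\delta\rho}\Big)^{1/2}.
\]
So $x(t)$ converges exponentially, and its limit is a solution.

\smallskip
(c) Apply (b) to $Q+\eps K$ for the convergence, and Lemmas~\ref{lem:focal}(c) and~\ref{lem:cycle} for the cycles.
\end{proof}

Theorem~\ref{thm3} measures the price of taking $\rho$ small. For a symmetric $Q$, let $\kappa(Q,\rho)$ be the infimum of $\|K\|$ over the skew-symmetric $K$ for which $Q+K$ is not $\rho$-convergent, with $\inf\emptyset=+\infty$.

\begin{corollary}\label{cor2}
Let $n\ge3$. If $\lambda_2\le0$, then $\kappa(Q,\rho)=0$ for all $\rho>0$. If $\lambda_1\ge0$ and $\lambda_2>0$, then $\kappa(Q,\rho)=+\infty$ for all $\rho>0$. If $\lambda_1<0<\lambda_2$, then $\kappa(Q,\rho)>0$ for all $\rho>0$, and
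\[
\frac{\lambda_2}{2\lambda_2-\lambda_1}\sqrt{\lambda_2\rho}\ \le\ \kappa(Q,\rho)\ \le\ 2\sqrt{\lambda_2\rho}
\qquad\text{for }0<\rho\le\tfrac12\min\{|\lambda_1|,\lambda_2\}.
\]
\end{corollary}

\begin{proof}
Everything except the upper bound follows from Corollary~\ref{cor1} and Theorem~\ref{thm3}(b). Let $e_1,e_2,e_3$ be orthonormal eigenvectors for $\lambda_1,\lambda_2,\lambda_3$. Choose a unit vector $u\in\spn\{e_1,e_3\}$ with $\ip{Qu}u=-2\rho$, and put $K=2\sqrt{\lambda_2\rho}\,(e_2u^\top-ue_2^\top)$. The plane $\spn\{u,e_2\}$ is $\rho$-focal by Lemma~\ref{lem:focal}(b), so Lemma~\ref{lem:cycle} gives a cycle for a suitable $q$.
\end{proof}

\begin{remark}
Analyticity entered the proof of Theorem~\ref{thm1} only in Lemma~\ref{lem:grad} and in the density argument after~\eqref{pointwise}. Thus~\eqref{pointwise} is necessary for (b), and for (c), whenever $F$ is continuously differentiable. The whole theorem remains true for every such $F$ whose Jacobian is nonsymmetric on a dense set.
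\end{remark}

\begin{remark}
The failure in Lemma~\ref{lem:cycle} is not confined to one trajectory. The compact forward invariant set $T$ has nonempty interior relative to $C_\eps$ and contains no solution. These properties rest on strict inequalities, so they persist under Lipschitz perturbations of $F$ that are small in the uniform norm.
\end{remark}

\section{Examples}\label{Sect-4}

\subsection{First example}
In Theorem~\ref{thm1}, the implication from (b) to (d) needs both the assumption $n\ge3$ and the shifts $q$.

\begin{example}
Let $n\ge2$ and $F(x)=(x_2,3x_1,0,\dots,0)$. This operator is neither monotone nor a gradient. For $h(x)=x_1x_2^3$ we have $\nabla h=x_2^2F$, so $\frac d{dt}h(x)=-x_2^2\,\D$ when $q=0$. On a cycle, $\D>0$ at all times, and periodicity would force $x_2\equiv0$. But then $\D=-x_2\dot x_1-3x_1\dot x_2=0$. So there are no cycles for $q=0$, whatever $C$ and $\rho$ are.

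If $n=2$, the matrix of $F$ is invertible, and any $q$ can be removed by translating $C$. Hence $F$ is $\rho$-acyclic for every $\rho$, although (d) fails. If $n\ge3$, Theorem~\ref{thm3}(a) shows that for every $\rho$ there is a cycle for some $C$ and some $q\neq0$.
\end{example}

\subsection{Second example}
In the same implication, analyticity cannot be replaced by $C^\infty$ smoothness.

\begin{example}
Let $B_r$ denote the open ball of radius $r$ about the origin of $\R^n$, $n\ge3$, and let $\Omega=B_3$. Take a smooth function $f$ that equals $\frac12\|x\|^2$ near $\overline{B_2}$ and is not convex on $\Omega$. Take a smooth vector field $R$, supported in $B_1$, that is not a gradient. Then $F=\nabla f+\eps R$ is neither monotone nor a gradient. We show that, for small $\eps>0$, it is $\rho$-acyclic for every $\rho$.

Fix $C$, $q$ and $\rho$. For small $\eps$, the operator $F_0(x)=x+\eps R(x)+q$ is strongly monotone with modulus $\frac12$, and it agrees with $F+q$ near $\overline{B_2}$. Let $x^*$ solve the variational inequality for $F_0$ on $C$, and put $w=x-x^*$. Then $\ip{F_0(x)}w\ge\frac12\|w\|^2$, and $\|w\|,\|d\|\le6$.

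Suppose that there is a cycle. Integration over one period gives
\begin{equation}\label{balance}
0<\oint\D\,dt=-\eps\oint\ip{R(x)}{\dot x}\,dt.
\end{equation}
So the cycle meets $B_1$. By~\eqref{gap2} for $F_0$, it does not stay in $\overline{B_2}$. Let $(t_0,t_2)$ be a maximal interval spent in $B_2$ during which it meets $B_1$. Let $t_1$ be the first time in this interval with $\|x\|=1$, and put $J=\int_{t_0}^{t_2}\D\,dt$.

By~\eqref{basic2}, on this interval $\D\ge\frac12\|w\|\|d\|$ if $\rho\ge\frac12$, and $\D\ge\frac14\|w\|^2\ge\frac1{24}\|w\|^2\|d\|$ if $\rho\le\frac12$. The points $x(t_0)$ and $x(t_1)$ are at distance at least $1$, so $\|w\|\ge\frac14$ on an arc of length $\frac14$ next to one of them. Hence $J\ge c_0$ for an absolute constant $c_0>0$.

Since $t_1-t_0\ge\frac16$, there is $\tau\in[t_0,t_1]$ with $\D(x(\tau))\le6J$. We have
\[
\int_\tau^{t_2}\|w\|\|d\|\,dt\le6J+9.
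\]
For $\rho\ge\frac12$ this follows from the preceding paragraph. For $\rho\le\frac12$ it follows by integrating~\eqref{gap2}, whose right side is at most $-\|w\|\|d\|$, and using $0\le G\le\D$.

The field $R$ vanishes along the trajectory on $[t_0,\tau]$. Write $R(x)=(R(x)-R(x^*))+R(x^*)$, and let $L$ be a Lipschitz constant of $R$. Then
\[
\Big|\int_{t_0}^{t_2}\ip{R(x)}{\dot x}\,dt\Big|\le L(6J+9)+4\sup\|R\|\le cJ,
\]
where $c$ depends only on $R$. Summing over all such intervals in a period contradicts~\eqref{balance} when $c\eps<1$.
\end{example}

\section{Concluding Remarks}\label{Sect-5}

The freedom in the choice of $\rho$, established in~\cite{Thieu} for quadratic programs, has an exact range. Among analytic operators in dimension at least three, convergence for all polytopes, shifts and step sizes holds precisely for gradients and for monotone operators without a rotation plane. For affine operators the same description holds at each fixed $\rho$, except when $\lambda_1<0<\lambda_2$. In that case we have found the order of the threshold for small perturbations, but not the exact boundary of the $\rho$-convergent class.

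\medskip
\noindent\textit{Question 1: Let $n\ge3$ and $\lambda_1<0<\lambda_2$. If no matrix near $M$ has a $\rho$-focal plane, must $M$ be $\rho$-convergent?}

\medskip
Theorem~\ref{thm2} gives only a necessary condition. We do not know which pseudomonotone operators give convergence on all polytopes for every $\rho$ when no shift is allowed.

\begin{thebibliography}{99}

\bibitem{Antipin} A.~S. Antipin, Minimization of convex functions on convex sets by means of differential equations, \textit{Differential Equations} 30 (1994), 1365--1375.

\bibitem{AGN} S. Arefizadeh, K. Garg, A. Nedi\'c, On fixed-time stability of continuous dynamics for non-monotone variational inequalities, arXiv:2606.21573 (2026).

\bibitem{Bolte} J. Bolte, Continuous gradient projection method in Hilbert spaces, \textit{J. Optim. Theory Appl.} 119 (2003), 235--259.

\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, \textit{SIAM J. Optim.} 17 (2007), 1205--1223.

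\bibitem{BC} R.~I. Bo\c t, E.~R. Csetnek, A forward-backward dynamical approach to the minimization of the sum of a nonsmooth convex with a smooth nonconvex function, \textit{ESAIM Control Optim. Calc. Var.} 24 (2018), 463--477.

\bibitem{BBI} D. Burago, Y. Burago, S. Ivanov, \textit{A Course in Metric Geometry}, American Mathematical Society, Providence, 2001.

\bibitem{CPP} E. Cavazzuti, M. Pappalardo, M. Passacantando, Nash equilibria, variational inequalities, and dynamical systems, \textit{J. Optim. Theory Appl.} 114 (2002), 491--506.

\bibitem{CF} J.-P. Crouzeix, J.~A. Ferland, Criteria for differentiable generalized monotone maps, \textit{Math. Program.} 75 (1996), 399--406.

\bibitem{DS} C.~M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, \textit{J. Funct. Anal.} 13 (1973), 97--106.

\bibitem{DFT} M. Di Marco, M. Forti, A. Tesi, Existence and characterization of limit cycles in nearly symmetric neural networks, \textit{IEEE Trans. Circuits Syst. I} 49 (2002), 979--992.

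\bibitem{Friesz} T.~L. Friesz, D. Bernstein, N.~J. Mehta, R.~L. Tobin, S. Ganjalizadeh, Day-to-day dynamic network disequilibria and idealized traveler information systems, \textit{Oper. Res.} 42 (1994), 1120--1136.

\bibitem{Fukushima} M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, \textit{Math. Program.} 53 (1992), 99--110.

\bibitem{HSV} N.~T.~T. Ha, J.~J. Strodiot, P.~T. Vuong, On the global exponential stability of a projected dynamical system for strongly pseudomonotone variational inequalities, \textit{Optim. Lett.} 12 (2018), 1625--1638.

\bibitem{Hartman} P. Hartman, \textit{Ordinary Differential Equations}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{HZ} K. Huang, S. Zhang, Beyond monotone variational inequalities: solution methods and iteration complexities, arXiv:2304.04153 (2023).

\bibitem{LT} Z.-Q. Luo, P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, \textit{SIAM J. Optim.} 2 (1992), 43--54.

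\bibitem{Niu} Y.-S. Niu, Continuous-time dynamics of the difference-of-convex algorithm, arXiv:2604.06926 (2026).

\bibitem{OS} A. Ostrowski, H. Schneider, Some theorems on the inertia of general matrices, \textit{J. Math. Anal. Appl.} 4 (1962), 72--84.

\bibitem{PTY} M. Pappalardo, N.~N. Thieu, N.~D. Yen, Solving indefinite quadratic programs by dynamical systems: preliminary investigations, preprint (2025).

\bibitem{Robinson} S.~M. Robinson, Some continuity properties of polyhedral multifunctions, \textit{Math. Program. Study} 14 (1981), 206--214.

\bibitem{Sandholm} W.~H. Sandholm, \textit{Population Games and Evolutionary Dynamics}, MIT Press, Cambridge, 2010.

\bibitem{Shapley} L.~S. Shapley, Some topics in two-person games, in: \textit{Advances in Game Theory}, Princeton University Press, 1964, 1--28.

\bibitem{Thieu} N.~N. Thieu, Dynamical systems and nonconvex quadratic programs, arXiv:2609.06088 (2026).

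\bibitem{Xia} Y. Xia, Further results on global convergence and stability of globally projected dynamical systems, \textit{J. Optim. Theory Appl.} 122 (2004), 627--649.

\bibitem{XLW} Y. Xia, H. Leung, J. Wang, A projection neural network and its application to constrained optimization problems, \textit{IEEE Trans. Circuits Syst. I} 49 (2002), 447--458.

\end{thebibliography}

\end{document}
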